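\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\QM}{\mathrm{QM}[G]}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fp}{\mathfrak{p}}
\newcommand{\Ly}{\mathscr{L}_y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title[Finite convergence without second order sufficiency]
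{Finite convergence of the matrix Moment-SOS hierarchy without the second order sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C22, 90C23, 14P10}
\keywords{polynomial matrix optimization, Moment-SOS hierarchy, finite convergence, degenerate minimizers, nonisolated minimizers}

\begin{abstract}
Huang and Nie proved that the Moment-SOS hierarchy for an Archimedean polynomial matrix optimization problem has finite convergence if nondegeneracy, strict complementarity and second order sufficiency hold at all minimizers. We drop the last assumption and give necessary and sufficient conditions for finite convergence. For finitely many minimizers, the condition is that the objective, minus its minimum, is locally a sum of squares on the rank stratum of each minimizer. This always holds if the second order forms have nullity at most two. For infinitely many minimizers there is also a global obstruction: the Lagrange multipliers must be the values of one sum-of-squares matrix. We prove that a local and a global condition together characterize finite convergence whenever all but finitely many minimizers have quadratic growth or nullity at most two. We also show that the optimal moment matrices recover the ideal of the minimizers.
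\end{abstract}

\maketitle

\section{Introduction}

Let $f$ be a real polynomial in $x=(x_1,\dots,x_n)$ and let $G$ be a symmetric $m\times m$ polynomial matrix. The subject of this paper is the problem
\begin{equation}\label{pmo}
\left\{\begin{array}{rl}\min & f(x)\\ \mathit{s.t.} & G(x)\succeq0 .\end{array}\right.
\end{equation}
We write $K$ for its feasible set, assumed nonempty, $f_{\min}$ for its optimal value and $Z$ for its set of global minimizers.

A polynomial matrix is a sum of squares (SOS) if it equals $PP^T$ for a polynomial matrix $P$. With $\ip XY=\operatorname{tr}(X^TY)$, the quadratic module of $G$ is
\[
\QM=\{\sigma+\ip P{GP}:\ \sigma \text{ an SOS polynomial},\ P\text{ a polynomial matrix}\}.
\]
It is Archimedean if it contains $R-\|x\|^2$ for some $R>0$. Put $d_G=\lceil\deg(G)/2\rceil$. The bounds $\deg\sigma\le2k$ and $\deg P\le k-d_G$ define the truncation $\QM_{2k}$. The matrix Moment-SOS hierarchy \cite{HL,SH} consists of the dual pairs of semidefinite programs
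\begin{align}
f_{k,sos}&=\sup\{\gamma: f-\gamma\in\QM_{2k}\},\label{sos}\\
f_{k,mom}&=\inf\{\Ly(f):\Ly(1)=1,\ \Ly\ge0\text{ on }\QM_{2k}\},\label{mom}
\end{align}
where $\Ly$ is the linear functional with $\Ly(x^\alpha)=y_\alpha$ for $|\alpha|\le 2k$. One has $f_{k,sos}\le f_{k,mom}\le f_{\min}$. \emph{Finite convergence} means that $f_{k,sos}=f_{\min}$ for all large $k$.

For diagonal $G$ this is Lasserre's hierarchy \cite{Las}. Building on work of Scheiderer \cite{Sch05} and Marshall \cite{Mar}, Nie \cite{Nie} proved its finite convergence under the classical optimality conditions. Huang and Nie \cite[Theorem 1.1]{HN} proved the matrix version: finite convergence holds if $\QM$ is Archimedean and every minimizer satisfies the nondegeneracy condition (NDC), the strict complementarity condition (SCC) and the second order sufficient condition (SOSC). For scalar constraints, recent work bounds the exact relaxation order under the corresponding three conditions \cite{Hua} and treats problems with hidden convexity \cite{DL}.

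The SOSC forces $Z$ to be finite. Zero sets of arbitrary dimension were studied by Burgdorf, Scheiderer and Schweighofer \cite{BSS}. Their Theorem 7.11 gives membership in a quadratic module when the gradient vanishes on the zero set, the Hessian is definite in the normal directions, and the Zariski closure is a local complete intersection. This is the case of zero Lagrange multipliers. Their results for zeros on the boundary allow products of constraints, which are not available in $\QM$. The same is true of Scheiderer's results on surfaces \cite{Sch06}.

\subsection{Optimality conditions}
Fix a block diagonal structure of $G$, possibly with a single block, and let $\cB$ be the space of symmetric matrices with that structure. For $u\in Z$ and $h\in\R^n$, let $G_h$ be the derivative of $G$ at $u$ in the direction $h$. A \emph{multiplier} at $u$ is a matrix $\Lambda\in\cB$ with
\[
\Lambda\succeq0,\qquad G(u)\Lambda=0,\qquad \nabla f(u)^Th=\ip\Lambda{G_h}\quad\text{for all }h .
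\]
The NDC holds at $u$ if $X=0$ is the only $X\in\cB$ with $G(u)X=0$ and $\ip X{G_h}=0$ for all $h$. For a single block this is the dual form of the NDC in \cite{HN}. For blocks of size one it is linear independence of the active gradients. Under the NDC there is exactly one multiplier $\Lambda_u$ (see \cite{BS}). The SCC means that $\rank G(u)+\rank\Lambda_u=m$.

Let $\Pi$ be the orthogonal projector onto $\ker G(u)$, and let $\dagger$ denote the Moore--Penrose inverse. To a multiplier $\Lambda$ we attach the subspace $\cN=\{h:\Pi G_h\Lambda=0\}$ and the quadratic form
\[
q(h)=h^T\nabla^2\big(f-\ip\Lambda G\big)(u)\,h+2\ip\Lambda{G_hG(u)^\dagger G_h}.
\]
The \emph{nullity} $\nu(u,\Lambda)$ is the dimension of the kernel of $q|_{\cN}$. Under the NDC we write $\nu(u)$. If the NDC and SCC hold, then $q|_{\cN}$ is positive semidefinite, and the SOSC says that $\nu(u)=0$. We say that $u$ has \emph{quadratic growth} if, for some $c>0$,
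\[
f(x)-f_{\min}\ge c\,\dist(x,Z)^2\quad\text{for all }x\in K\text{ near }u .
\]
This does not require $u$ to be isolated, and it puts no bound on $\nu(u)$.

Under the NDC, the points $x$ near $u$ with $\rank G(x)=\rank G(u)$ form an analytic manifold $\cM_u\subseteq K$, the \emph{rank stratum}. We write $\phi_u$ for the germ at $u$ of the restriction of $f-f_{\min}$ to $\cM_u$.

\subsection{Contributions}
Let $I(Z)\subseteq\R[x]$ be the vanishing ideal of $Z$, and let $Y\subseteq\C^n$ be the Zariski closure of $Z$. For a finite set $F\subseteq Z$ define the ideal
\[
J_F=\{p\in I(Z):\ p^2=O(f-f_{\min})\text{ on $K$ near each point of }Z\setminus F\}.
\]
If every point of $Z\setminus F$ has quadratic growth, then $J_F=I(Z)$. Our main result is the following.

\begin{thm}\label{main}
Assume that $\QM$ is Archimedean and that the NDC and SCC hold at every minimizer. Let $F\subseteq Z$ be a finite set, possibly empty, such that each $u\in Z\setminus F$ has quadratic growth or satisfies $\nu(u)\le2$. Then the following are equivalent.
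\begin{itemize}
\item[(i)] The hierarchy \eqref{sos}--\eqref{mom} has finite convergence.
\item[(ii)] $f-f_{\min}\in\QM$.
\item[(iii)] Both of the following conditions hold.
\begin{itemize}
\item[(G)] There is an SOS matrix $W$ with $f-f_{\min}-\ip WG\in J_F^2$.
\item[(L)] For each $u\in F$ with $\nu(u)\ge3$, the germ $\phi_u$ is a sum of squares of analytic germs on $\cM_u$ that lie in the ideal generated by $J_F$.
\end{itemize}
\end{itemize}
\end{thm}

The extreme cases $F=Z$ and $F=\emptyset$ take a simple form.

\begin{cor}\label{cor}
Assume that $\QM$ is Archimedean and that the NDC and SCC hold at every minimizer.
\begin{itemize}
\item[(i)] Let $Z$ be finite. Then finite convergence holds if and only if every $\phi_u$ is a sum of squares of analytic germs. In particular, it holds if $\nu(u)\le2$ for all $u\in Z$.
\item[(ii)] Let every minimizer have quadratic growth. Then finite convergence holds if and only if $f-f_{\min}-\ip WG\in I(Z)^2$ for some SOS matrix $W$. If $Y$ is nonsingular, this means that $u\mapsto\Lambda_u$ is the restriction to $Z$ of an SOS matrix.
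\end{itemize}
\end{cor}

The theorem of Huang and Nie is the case $\nu\equiv0$ of part (i). The bound $2$ there is sharp (Example \ref{ex:deg}). The condition in part (ii) can fail even for a smooth curve of minimizers, because of points of $Y$ that are nonreal or infeasible (Example \ref{ex:fail}). Proposition \ref{prop:mult} gives geometric hypotheses under which it always holds.

A set of minimizers with boundary or corners usually violates the SCC. The next result allows such sets and assumes none of the NDC, SCC and SOSC. Here $\dim_uZ$ is the local dimension of the semialgebraic set $Z$.

\begin{thm}\label{nocq}
Assume that $\QM$ is Archimedean.
\begin{itemize}
\item[(i)] If $f-f_{\min}\in\QM$, there is an SOS matrix $W$ such that $f-f_{\min}-\ip WG\in I(Z)^2$ and, at every $u\in Z$, the matrix $W(u)$ is a multiplier with $q\ge0$ on $\cN$.
\item[(ii)] Conversely, if such a $W$ exists and $\nu(u,W(u))\le\dim_uZ$ for all $u\in Z$, then $f-f_{\min}\in\QM$.
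\end{itemize}
\end{thm}

Our last result extends the flat truncation statement of \cite[Theorem 1.2]{HN}. Let $M_t[y]$ be the matrix of the form $p\mapsto\Ly(p^2)$ on the space $\R[x]_t$ of polynomials of degree at most $t$.

\begin{thm}\label{flat}
Assume either the hypotheses and the equivalent conditions of Theorem \ref{main}, or the hypotheses of Theorem \ref{nocq}(ii). Fix $t$. For all large $k$, every minimizer $y$ of \eqref{mom} satisfies
\[
I(Z)\cap\R[x]_t\subseteq\ker M_t[y],
\]
with equality if $\rank M_t[y]$ is maximal among minimizers. If $Z$ is finite and $t\ge|Z|-1+d_G$, every minimizer satisfies $\rank M_t[y]=\rank M_{t-d_G}[y]$.
\end{thm}

Section \ref{sec:pre} collects the tools. Section \ref{sec:hier} discusses condition (G) and gives examples. The theorems are proved in Section \ref{sec:proof}, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

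\subsection{Notation}
From now on $\QM$ is Archimedean, so $K$ is compact. Outside the examples, we shift $f$ and scale $G$ so that
\[
f_{\min}=0,\qquad 0\preceq G\preceq I\ \text{ on }K .
\]
The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $\cO_u$ for the ring of real analytic germs at $u$, and $\fm_u\subseteq\R[x]$ for the maximal ideal of $u$. A vector or matrix is said to lie in an ideal if all its entries do.

The block diagonal part of an SOS matrix $W$ is SOS and has the same inner product with $G$. We may therefore always take $W$ with values in $\cB$.

\subsection{A second order identity}
Let $\Lambda$ be a multiplier at $u\in Z$, and let $P$ be a matrix over $\cO_u$ with $P(u)P(u)^T=\Lambda$. For $c\in\R$ put
\begin{equation}\label{Rc}
R_c=f-\ip P{GP}+\ip{GP}{(G(u)^\dagger+c\,\Pi)GP}.
\end{equation}
Write $P_0=P(u)$, and let $P_h$ be the derivative of $P$ at $u$ in the direction $h$. Note that $\cN=\{h:\Pi G_hP_0=0\}$.

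\begin{lem}\label{lem:hess}
We have $R_c(u)=0$, $\nabla R_c(u)=0$ and
\[
h^T\nabla^2R_c(u)h=q(h)-4\ip{P_h}{\Pi G_hP_0}+2c\|\Pi G_hP_0\|^2 .
\]
In particular, the Hessian of $R_c$ agrees with $q$ on $\cN$.
\end{lem}

\begin{proof}
Let $G_0=G(u)$. Since $G_0P_0=0$, the first two claims follow from the definition of a multiplier. The second derivative of $\ip P{GP}$ along $h$ is
\[
h^T\nabla^2\ip\Lambda G(u)h+4\ip{P_h}{G_hP_0}+2\ip{P_h}{G_0P_h}.
\]
That of the last term in \eqref{Rc} is $2\ip D{(G_0^\dagger+c\Pi)D}$, where $D=G_hP_0+G_0P_h$. Now expand, using $G_0G_0^\dagger=I-\Pi$ and $\Pi G_0=0$.
\end{proof}

\subsection{Some real algebraic and analytic geometry}
We use the following known results.
\begin{itemize}
\item[(F1)] (Scherer and Hol \cite{SH}.) If $\QM$ is Archimedean and a symmetric polynomial matrix is positive definite on $K$, then it equals $W+\sum_jQ_j^TGQ_j$ with $W$ SOS and the $Q_j$ polynomial.
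\item[(F2)] (Bochnak and Risler \cite{BR}.) A nonnegative analytic germ in at most two variables is a sum of two squares of analytic germs.
\item[(F3)] (Risler \cite{Ris}.) If an analytic germ $g$ vanishes on the real zero germ of an ideal of analytic germs, then that ideal contains $g^{2j}+\sigma$ for some $j\ge1$ and some sum of squares $\sigma$.
\item[(F4)] The ring $\cO_u$ is faithfully flat over the localization of $\R[x]$ at $\fm_u$.
\end{itemize}

Let $\fa\subseteq\R[x]$ be an ideal. We call $r\in\fa^2$ \emph{$\fa$-definite at $u$} if $r=\xi^T\Gamma\xi$ for a tuple $\xi$ generating $\fa\cO_u$ and a symmetric matrix $\Gamma$ over $\cO_u$ with $\Gamma(u)\succ0$. It suffices that the identity hold modulo $\fm_u\fa^2\cO_u$, since such an error can be absorbed in $\Gamma$ without changing $\Gamma(u)$.

\begin{lem}\label{lem:gram}
Let the polynomial tuple $a$ generate $\fa$. Then $r\in\fa^2$ is $\fa$-definite at $u$ if and only if $r=a^T\Gamma a$ for a symmetric polynomial matrix $\Gamma$ with $\Gamma(u)\succ0$. In particular, definiteness is an open condition on $u$.
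\end{lem}

\begin{proof}
Only one direction needs proof. Let $r=\xi^T\Gamma\xi$ as in the definition, and write $\xi=Ua$ and $a=V\xi$ over $\cO_u$. Then $r=a^T\Gamma_1a$ with
\[
\Gamma_1=U^T(\Gamma-\epsilon V^TV)U+\epsilon I,
\]
and $\Gamma_1(u)\succ0$ for small $\epsilon>0$. The polynomial $r-a^T\Gamma_1(u)a$ lies in $\fa^2$ and in $\fm_u\fa^2\cO_u$. By (F4) it lies in $\fm_u\fa^2$ locally at every maximal ideal, hence globally. So it equals $a^T\Gamma_2a$ with $\Gamma_2$ polynomial and $\Gamma_2(u)=0$. The matrix $\Gamma_1(u)+\Gamma_2$ has the required properties.
\end{proof}

\section{The matrix Moment-SOS hierarchy}\label{sec:hier}

\subsection{Finite convergence and SOS multipliers}

\begin{lem}\label{lem:attain}
If the NDC holds at some $u\in Z$, then finite convergence is equivalent to $f\in\QM$.
\end{lem}

\begin{proof}
There is an $h$ with $G(u)+G_h\succ0$. Otherwise, separation in $\cB$ gives a nonzero $X\succeq0$ with $\ip X{G(u)+G_h}\le0$ for all $h$, contrary to the NDC. Hence $G(u+th)\succ0$ for small $t>0$. The moments of the uniform probability measure on a small ball around that point are strictly feasible for \eqref{mom}. By semidefinite duality, \eqref{sos} attains its value whenever the value is finite. So finite convergence implies $f\in\QM$. The converse is clear.
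\end{proof}

\begin{lem}\label{lem:GP}
Let $J$ be $I(Z)$ or $J_F$. Suppose that $W=PP^T$ has values in $\cB$ and that $f-\ip WG\in J^2$. Then $GP$ lies in $J$, and $W(u)$ is a multiplier at every $u\in Z$.
\end{lem}

\begin{proof}
Put $r=f-\ip WG$. On $K$ we have $\|GP\|^2\le\ip P{GP}=f-r$. The right side vanishes on $Z$. If $J=J_F$, it is also $O(f)$ near each point of $Z\setminus F$. So $GP$ lies in $J$. For $u\in Z$, the equations $G(u)P(u)=0$ and $\nabla r(u)=0$ show that $W(u)$ is a multiplier.
\end{proof}

Thus (G) forces the multipliers to be the values of one SOS matrix. The next result gives a converse and a sufficient condition.

\begin{prop}\label{prop:mult}
Assume that the NDC holds on $Z$ and that $Y$ is nonsingular.
\begin{itemize}
\item[(i)] If $W$ is SOS and $W(u)=\Lambda_u$ on $Z$, then $f-\ip WG\in I(Z)^2$.
\item[(ii)] Such a $W$ exists if, in addition, the SCC holds on $Z$, $Y\cap\R^n=Z$, $\rank G$ is locally constant on $Y$, and the NDC, read with complex matrices $X$, holds at every point of $Y$.
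\end{itemize}
\end{prop}

\begin{proof}
(i) Write $W=PP^T$. Then $GP=0$ on $Z$. So $f-\ip P{GP}$ and its gradient vanish on $Z$, hence on $Y$. As $Y$ is nonsingular, this polynomial lies in the square of the ideal $I(Z)\C[x]$ of $Y$, locally at every point and therefore globally. Now take real parts.

(ii) Let $A=\R[x]/I(Z)$. The linear map $X\mapsto\big(GX,(\ip X{\partial_iG})_i\big)$ on $\cB$ is given by a real polynomial matrix of full column rank on $Y$. By the Nullstellensatz its maximal minors generate the unit ideal of $A$, so it has a left inverse over $A$. Applying this inverse to $(0,\nabla f)$ shows that $u\mapsto\Lambda_u$ is a matrix $\Lambda$ over $A$.

Since $A$ is reduced and $G$ has locally constant rank, the cokernel of $G$ over $A$ is projective. So $GHG=G$ for some matrix $H$ over $A$. Then $E=I-HG$ is idempotent, $E(u)$ has range $\ker G(u)$, and
\[
\Lambda=E\big(\Lambda+(I-E)(I-E)^T\big)E^T .
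\]
By the SCC, the middle factor is positive definite on $Z$. Let $D$ be the diagonal matrix listing generators of $I(Z)$ and their negatives. Its quadratic module is a preordering that defines the compact set $Y\cap\R^n=Z$, so it is Archimedean by Schm\"udgen's theorem \cite{Schm}. By (F1) applied to $D$, the middle factor is SOS over $A$. Hence so is $\Lambda$.
\end{proof}

\subsection{Some examples}

\begin{exm}\label{ex:deg}
Let $X$ be a symmetric matrix variable, $z\in\R^d$, and
\[
G=\diag(X,\,1-\|X\|^2-\|z\|^2),\qquad f=\ip{C(X,z)}X+\psi(z).
\]
Here $C$ is a polynomial matrix with $C\succ0$ on $K$, and $\psi$ is a positive definite form of degree at least four. The origin is the only minimizer. It satisfies the NDC and SCC, with $\nu(0)=d$ and $\phi_0=\psi$. By Corollary \ref{cor}(i), finite convergence holds exactly when $\psi$ is SOS. This is always so for $d\le2$, and it fails for some sextics when $d=3$.
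\end{exm}

\begin{exm}
Let $X$ be a $d\times d$ matrix variable and $G=I-X^TX$. Let $f$ be any polynomial with $Z=SO(d)$ that satisfies the SCC there. Then every $\phi_u$ is zero, so quadratic growth holds by Lemma \ref{lem:normal} below. Moreover $Y=SO(d,\C)$ satisfies the hypotheses of Proposition \ref{prop:mult}(ii). Hence finite convergence holds. One such objective is $f=-\det X$, with $\Lambda_u=I/2$.
\end{exm}

\begin{exm}\label{ex:fail}
In (i) and (ii), the NDC, the SCC and quadratic growth hold at all minimizers, but finite convergence fails.

(i) Let $n=2$, $f=1-\|x\|^2$ and $G=(1+x_1^2)f$. The module is Archimedean by \cite{Schm}. Here $Z$ is the unit circle and $\Lambda_u=1/(1+u_1^2)$. This is not a polynomial on $Z$, because $(\sqrt{-1},\sqrt2)\in Y$.

(ii) Let $g=x_1-x_1^3-x_2^2$ and $g'=1-(x_1-\frac12)^2-x_2^2$. Take $G=\diag(g,g')$ and $f=(1+x_1)g$. Then $Z$ is the oval of the irreducible cubic $g=0$, and $g'>0$ on $Z$. The multiplier $\diag(1+x_1,0)$ is polynomial. It is not the restriction of an SOS matrix, because $1+x_1<0$ at the infeasible point $(-2,\sqrt6)\in Y$.

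(iii) The ideal $J_F$ in (G) cannot be replaced by $I(Z)$. With $g,g'$ as above, take
\[
G=\diag(g,g'-x_3^2),\qquad f=\lambda g+x_3^4,\qquad \lambda=(x_1+2)^2+x_3 .
\]
Then $Z$ is the same oval in the plane $x_3=0$, with $\nu\equiv2$, $I(Z)=(g,x_3)$ and $J_\emptyset=(g,x_3^2)$. We have $f-(x_1+2)^2g\in I(Z)^2$. Suppose that (G) holds for $F=\emptyset$ with $W=\diag(\sigma_1,\sigma_2)$. Then $\sigma_2=O(f)$ near $Z$, so $\sigma_2\in J_\emptyset^2$. Hence $(\lambda-\sigma_1)g\in J_\emptyset^2$, which gives $\lambda-\sigma_1\in J_\emptyset$. Thus $\sigma_1(-2,\sqrt6,x_3)=x_3+O(x_3^2)$, which is impossible. So finite convergence fails.
\end{exm}

\begin{exm}
Let $G=\diag(x_1,1-\|x\|^2)$, with blocks of size one, and $f=x_1p(x)$ with $p>0$ on $K$. Then $Z$ is the flat face of the half ball. The NDC holds on $Z$, but the SCC fails on its rim. Everywhere on $Z$ we have $\cN=\{h_1=0\}$ and $q|_{\cN}=0$. By Theorem \ref{nocq} and Lemma \ref{lem:attain}, finite convergence holds if and only if $p(0,x_2,\dots,x_n)$ is SOS.
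\end{exm}

\section{Proofs of the main theorems}\label{sec:proof}

\subsection{Overview of the proofs}
We subtract from $f$ an element of $\QM$ so that the remainder lies in the square of a suitable ideal and is definite at every point of $K$. Then (F1) applies to a Gram matrix of the remainder. Section \ref{sec:glue} reduces this task to conditions at single minimizers. Sections \ref{sec:normal} and \ref{sec:local} verify those conditions.

Several devices come from earlier work. Positivity in the square of an ideal is the idea behind \cite[Theorem 7.11]{BSS}. Huang \cite{Hua} applies (F1) to a Gram matrix of a damped remainder, for finitely many minimizers satisfying the SOSC. Terms of the form $G(I-G)^{2N}$ come from proofs of Putinar-type theorems \cite{Schw,SH}. The Schur complement reduction follows \cite{For,HN}.

\subsection{From local to global representations}\label{sec:glue}
For a finite set $F\subseteq Z$, let $\theta$ be the sum of the squares of a generating tuple of its vanishing ideal $I(F)$. If $F=\emptyset$, then $I(F)=\R[x]$ and we take $\theta=1$. Note that $\theta^\ell$ is the sum of the squares of a generating tuple of $I(F)^\ell$.

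\begin{prop}\label{prop:glue}
Let $J$ be $I(Z)$ or $J_F$, and let $\fa=I(F)^\ell J$ with $\ell\ge1$. Let $P$ be a polynomial matrix and $p$ a polynomial vector such that $GP$ and $p$ lie in $J$. Assume:
\begin{itemize}
\item[(a)] $f-\ip P{GP}-\|p\|^2$ lies in $\fa^2$ and is $\fa$-definite at each $u\in F$;
\item[(b)] at each $u\in Z\setminus F$, the polynomial $R_c$ in \eqref{Rc} is $J$-definite for some $c$.
\end{itemize}
Then, for any generating tuple $a$ of $\fa$, there is $\epsilon>0$ with $f-\epsilon\|a\|^2\in\QM$.
\end{prop}

\begin{proof}
Let $\rho$ be a positive multiple of $\theta^\ell$ with $\rho\le1$ on $K$. Define
\[
\tau_N=\ip P{G(I-\rho G)^{2N}P}+(1-\rho)^{2N}\|p\|^2\in\QM,\qquad r_N=f-\tau_N .
\]
Then
\begin{align*}
r_{N+1}-r_N={}&\rho\,\ip{GP}{(2I-\rho G)(I-\rho G)^{2N}GP}\\
&+\rho(2-\rho)(1-\rho)^{2N}\|p\|^2 .
\end{align*}
Since $\rho$ is a sum of squares of elements of $I(F)^\ell$, the right side is a quadratic form in elements of $\fa$. Its matrix is polynomial and positive semidefinite on $K$. By (a), every $r_N$ therefore lies in $\fa^2$, and the relatively open sets
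\[
U_N=\{u\in K: r_N\text{ is $\fa$-definite at }u\}
\]
increase with $N$. We show that they cover $K$. By (a), $F\subseteq U_0$.

Let $u\in K\setminus Z$. Then $\tau_N(u)\to0$, so $r_N(u)>0$ for large $N$. Also $\fa\cO_u=\cO_u$, because $\rho f\in\fa$. Using the generator $1$, we get $u\in U_N$.

Let $u\in Z\setminus F$. Then $\rho(u)>0$ and $\fa\cO_u=J\cO_u$. We have
\[
r_N=f-\ip P{GP}+\ip{GP}{\Phi_NGP}-(1-\rho)^{2N}\|p\|^2,
\]
where $\Phi_N=\rho\sum_{j=0}^{2N-1}(I-\rho G)^j$. Diagonalizing $G(u)$ gives
\[
\Phi_N(u)=G(u)^\dagger+2N\rho(u)\Pi+o(1)\qquad(N\to\infty).
\]
Fix generators of $J\cO_u$ in which $R_c$ has a Gram matrix that is positive definite at $u$, and express $GP$ and $p$ in them. Once $2N\rho(u)\ge c$, the polynomial $r_N$ has a Gram matrix whose value at $u$ is that of $R_c$, plus a positive semidefinite matrix, plus $o(1)$. So $u\in U_N$ for large $N$.

By compactness, $U_N=K$ for some $N$. By Lemma \ref{lem:gram} there are finitely many polynomial matrices $\Gamma_j$ with $r_N=a^T\Gamma_ja$ such that the sets $\{\Gamma_j\succ0\}$ cover $K$. Take a continuous partition of unity subordinate to this cover. Approximate it uniformly on $K$ by polynomials $\chi_j$ with $\sum_j\chi_j=1$ identically. Then $\Gamma=\sum_j\chi_j\Gamma_j$ satisfies $r_N=a^T\Gamma a$, and $\Gamma\succ\epsilon I$ on $K$ for some $\epsilon>0$. Applying (F1) to $\Gamma-\epsilon I$ gives $r_N-\epsilon\|a\|^2\in\QM$. Adding $\tau_N$ completes the proof.
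\end{proof}

\subsection{A local normal form}\label{sec:normal}
Let the NDC and SCC hold at $u\in Z$. After a symmetric permutation, write
\[
G=\begin{bmatrix}A&B\\B^T&C\end{bmatrix},\qquad
E=\begin{bmatrix}-A^{-1}B\\I\end{bmatrix},\qquad S=C-B^TA^{-1}B,
\]
where $A(u)\succ0$ has size $\rank G(u)$. Then
\[
GE=\begin{bmatrix}0\\S\end{bmatrix},\qquad E^TGE=S,\qquad S(u)=0,
\]
and the columns of $E(u)$ form a basis of $\ker G(u)$. Near $u$ we have $K=\{S\succeq0\}$ and $\cM_u=\{S=0\}$.

The matrix $S$ inherits the block structure of $G$. Let $s$ list its entries on and above the diagonal within the blocks. Since $S_h=E(u)^TG_hE(u)$, the NDC says that the entries of $s$ have independent gradients at $u$. The SCC says that $\Lambda_u=E(u)\Theta_0E(u)^T$ with $\Theta_0\succ0$. In particular, $\cN$ is the tangent space of $\cM_u$ at $u$.

\begin{lem}\label{lem:normal}
There are analytic coordinates $(s,v,w)$ centered at $u$, with $w\in\R^{\nu(u)}$, such that
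\begin{equation}\label{normal}
f=\ip\Theta S+\phi_u,\qquad \phi_u=\|v\|^2+\psi(w).
\end{equation}
Here $\Theta$ is analytic with $\Theta(u)=\Theta_0$, and $0\le\psi(w)=O(\|w\|^3)$. Quadratic growth holds at $u$ if and only if $\psi=0$.
\end{lem}

\begin{proof}
Complete $s$ to a coordinate system. The gradient of $f-\ip{\Theta_0}S$ vanishes at $u$, which gives the first identity. For $P=E\Theta_0^{1/2}$, the germ $R_0$ restricts to $\phi_u$ on $\cM_u$. By Lemma \ref{lem:hess}, the Hessian of $\phi_u$ is $q|_{\cN}$. Since $\phi_u\ge0$, the analytic splitting lemma (the Morse lemma with parameters) gives the second identity.

Near $u$ it follows that $Z=\{s=0,\ v=0,\ \psi(w)=0\}$. If $\psi=0$, quadratic growth follows from \eqref{normal}. Conversely, let $\delta(w)$ be the distance from $w$ to the zero set of $\psi$. The gradient of $\psi$ vanishes on that set and $\nabla^2\psi(0)=0$. Taylor expansion at a nearest zero gives $\psi(w)=O(\|w\|\,\delta(w)^2)$. Quadratic growth then forces $\delta=0$ near the origin.
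\end{proof}

The last assertion is a form of the known equivalence between quadratic growth and the Morse--Bott property; see \cite{RB}.

\subsection{Local SOS representations}\label{sec:local}
In this subsection we assume the hypotheses of Theorem \ref{main} and condition (G). Put $J=J_F$, and let the tuple $b$ generate $J$. Call a polynomial matrix $P$ \emph{admissible} if
\[
f-\ip P{GP}\in J^2,\qquad GP\text{ lies in }J,\qquad P(u)P(u)^T=\Lambda_u\ \ (u\in Z).
\]
Admissible matrices exist by Lemma \ref{lem:GP}. Adding a matrix that lies in $J$ preserves admissibility.

Fix an admissible $P$ and a point $u\in Z$. Over $\cO_u$, write $P=\left[\begin{smallmatrix}P_1\\0\end{smallmatrix}\right]+EP_2$. Then
\begin{equation}\label{split}
GP=G\begin{bmatrix}P_1\\0\end{bmatrix}+\begin{bmatrix}0\\SP_2\end{bmatrix},\qquad
\ip P{GP}=\ip{P_1}{AP_1}+\ip{P_2P_2^T}S .
\end{equation}
The first identity shows that $P_1$ and $SP_2$ lie in $J\cO_u$. In particular $P_1(u)=0$, so $P_2(u)P_2(u)^T=\Theta_0$. Hence $P_2$ has a right inverse, and $s$ lies in $J\cO_u$. It follows that
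\begin{gather}
f-\ip{P_2P_2^T}S\in J^2\cO_u,\label{inJ2}\\
g-g|_{s=0}\in(s)J\cO_u\quad\text{for all }g\in J^2\cO_u.\label{restr}
\end{gather}
For \eqref{restr} it is enough to check a product of two elements of $J\cO_u$.

Let $\fb$ be the ideal generated by $J$ in the ring of analytic germs on $\cM_u$. We regard these germs as functions of $(v,w)$. Then $J\cO_u=(s)+\fb\cO_u$, and \eqref{inJ2} gives $\phi_u\in\fb^2$.

\begin{lem}\label{lem:phi}
If $u\notin F$, then $\phi_u=\|\beta\|^2$ for a tuple $\beta$ that generates $\fb$. If $u\in F$ and $\nu(u)\le2$, then $\phi_u$ is a sum of squares of elements of $\fb$.
\end{lem}

\begin{proof}
We first prove a criterion for membership in $J\cO_u$. Let $\xi\in\cO_u$ satisfy
\begin{equation}\label{sat}
\fm_u^j\,\xi\subseteq J\cO_u\ \text{ for some }j,\qquad \xi^2\le f\ \text{ on $K$ near }u .
\end{equation}
By flatness, $\xi\in(J:\fm_u^j)\cO_u$. Since $\cO_u=\R[x]+\fm_u^j\cO_u$, there is a polynomial $p\in(J:\fm_u^j)$ with $\xi-p\in J\cO_u$. The definition of $J$ imposes one local condition at each point of $Z$. The polynomial $p$ satisfies it at $u$, because $\xi$ and $\xi-p$ do. It satisfies it at every other point, because $\|x-u\|^{2j}p\in J$. So $p\in J$, and $\xi\in J\cO_u$.

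Since $\phi_u\in\fb^2$, its partial derivatives lie in $\fb$. So $v$ lies in $\fb$. Put $\gamma=b|_{s=0,v=0}$, a tuple of germs in $w$. Then $\fb=(v,\gamma)$ and $\psi\in(\gamma)^2$. If $u\notin F$, the definition of $J$ gives $\epsilon>0$ with $\epsilon\|\gamma\|^2\le\psi$. If $u\in F$, put $\epsilon=0$.

Suppose that $\psi=0$. Then $\phi_u=\|v\|^2$, and $\gamma=0$ if $u\notin F$. Both assertions follow.

Suppose that $\psi\ne0$. By Lemma \ref{lem:normal} and the hypotheses, $w$ has at most two entries. Let $g$ be a greatest common divisor of the entries of $\gamma$ in the factorial ring of germs in $w$. The entries of $\gamma/g$ are coprime, so the ideal they generate contains a power of the maximal ideal. Thus $\fm_u^jg\subseteq J\cO_u$ for some $j$. The germ $(\psi-\epsilon\|\gamma\|^2)/g^2$ is analytic and nonnegative. By (F2) it equals $\eta_1^2+\eta_2^2$, so
\[
\phi_u=\|v\|^2+\epsilon\|\gamma\|^2+(g\eta_1)^2+(g\eta_2)^2 .
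\]
By \eqref{normal}, $\phi_u\le f$ on $K$ near $u$. So each $g\eta_i$ satisfies \eqref{sat} and therefore lies in $\fb$. Both assertions follow again.
\end{proof}

\begin{lem}\label{lem:good}
If $u\notin F$, then $R_c$ is $J$-definite at $u$ for all large $c$.
\end{lem}

\begin{proof}
By \eqref{split}, modulo $\fm_uJ\cO_u$ we have
\[
GP\equiv G(u)\begin{bmatrix}P_1\\0\end{bmatrix}+\begin{bmatrix}0\\SP_2(u)\end{bmatrix}.
\]
Hence $\ip{GP}{G(u)^\dagger GP}\equiv\ip{P_1}{AP_1}$ modulo $(s)J\cO_u+\fm_uJ^2\cO_u$. Also, modulo $\fm_uJ^2\cO_u$,
\[
\|\Pi GP\|^2\equiv\omega(s):=\left\|\Pi\begin{bmatrix}0\\SP_2(u)\end{bmatrix}\right\|^2 .
\]
The quadratic form $\omega$ is positive definite. Indeed, $P_2(u)$ has full row rank, and a vector in the range of $G(u)$ is zero if its upper block is zero.

Combining these congruences with \eqref{split}--\eqref{restr} and Lemma \ref{lem:phi}, we obtain
\[
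R_c\equiv\|\beta\|^2+e+c\,\omega(s)\pmod{\fm_uJ^2\cO_u},
\]
where $e\in(s)J\cO_u$ does not depend on $c$. The tuple $(\beta,s)$ generates $J\cO_u$. In these generators, the right side has a Gram matrix whose value at $u$ is
\[
\begin{bmatrix}I&X_1\\X_1^T&X_2+c\,\Omega\end{bmatrix},
\]
with $X_1,X_2$ fixed and $\Omega\succ0$. This is positive definite for large $c$.
\end{proof}

At a point of $F$ we need a local representation with a margin, so that it survives polynomial approximation.

\begin{lem}\label{lem:bad}
Assume also {\rm(L)}, and let $u\in F$. For every large $\ell$ there are a matrix $\widehat P$ and a vector $\hat p$ over $\cO_u$ such that $\widehat P-P$ and $\hat p$ lie in $J\cO_u$ and
\[
f=\ip{\widehat P}{G\widehat P}+\|\hat p\|^2+\theta^\ell\|b\|^2 .
\]
\end{lem}

\begin{proof}
By (L) or Lemma \ref{lem:phi}, $\phi_u=\|\xi\|^2$ for a tuple $\xi$ in $\fb$. Let $\fp$ be the ideal that $\xi$ generates. Steps 1 and 2 take place on $\cM_u$.

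\emph{Step 1. The real zero germ of $(\fp:\fb)$ is contained in $\{u\}$.}
Choose representatives on a small neighborhood of $u$ in $\cM_u$ that contains no other point of $F$. Let $\fp_z$ be the ideal generated by $\xi$ at a point $z$ of this neighborhood. By coherence, the zero germ in question is represented by the analytic set
\[
X=\{z:\ b\text{ does not lie in }\fp_z\}.
\]
Since $\xi$ vanishes on $X$, we have $X\subseteq Z$.

Let $z\in X\setminus\{u\}$. The strata $\cM_z$ and $\cM_u$ agree near $z$. For the rest of this step, $v$, $w$ and $\psi$ refer to the normal form \eqref{normal} at $z$. As $\phi_z\in\fp_z^2$, the tuple $v$ lies in $\fp_z$, and hence in $\fp_{z'}$ for all $z'$ near $z$. So membership in $\fp_{z'}$ can be tested on $\{v=0\}$. There $\|\xi\|^2=\psi$ and $\|b\|^2=O(\psi)$, because $z\notin F$. If $\psi=0$, then $b$ lies in $(v)\subseteq\fp_z$, a contradiction. So $\psi\neq0$, and $\{v=0\}$ has dimension at most two.

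On $\{v=0\}$, write $\xi=g\xi'$, where the entries of $\xi'$ are coprime at $z$. On a small punctured neighborhood of $z$, the tuple $\xi'$ has no zero and the squarefree part of $g$ has no singular zero. So at each point of it, $\xi$ generates either the unit ideal or an ideal $(t^j)$, with $t$ a local coordinate. In the second case $b=O(|t|^j)$, so $t^j$ divides $b$. Thus $z$ is isolated in $X$. In particular, $X\setminus\{u\}$ contains no arc. By the curve selection lemma, it does not accumulate at $u$.

\emph{Step 2. For large $\ell$, the germ $\phi_u-\theta^\ell\|b\|^2$ is a sum of squares of elements of $\fb$.}
By Step 1 and (F3), there are $j$, a sum of squares $\sigma$ and an analytic matrix $V$ with $(\theta^{2j}+\sigma)b=V\xi$. For $\ell>4j$,
\[
\phi_u-\theta^\ell\|b\|^2=\xi^T\big(I-\theta^{\ell-4j}V^TV\big)\xi+\theta^{\ell-4j}\big(2\theta^{2j}\sigma+\sigma^2\big)\|b\|^2 .
\]
The matrix in the first term equals $I$ at $u$, so it has an analytic square root. The coefficient of $\|b\|^2$ is a sum of squares. Hence the right side is $\|\hat p\|^2$ for a tuple $\hat p$ in $\fb$.

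\emph{Step 3. Extension from $\cM_u$ to $\R^n$.}
By \eqref{inJ2}, we may apply \eqref{restr} to $f-\theta^\ell\|b\|^2-\ip{P_2P_2^T}S$. This gives
\[
f-\theta^\ell\|b\|^2=\|\hat p\|^2+\ip{\Theta'}S,
\]
where $\Theta'$ is symmetric and $\Theta'-P_2P_2^T$ lies in $J\cO_u$. In particular $\Theta'(u)=\Theta_0\succ0$. Set
\[
\widehat P=E\,(\Theta')^{1/2}(P_2P_2^T)^{-1/2}P_2 .
\]
Then $\ip{\widehat P}{G\widehat P}=\ip{\Theta'}S$. The square root is analytic on positive definite matrices, so $\widehat P\equiv EP_2\equiv P$ modulo $J\cO_u$.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{main}]
Items (i) and (ii) are equivalent by Lemma \ref{lem:attain}. Write $J=J_F$.

(ii)$\Rightarrow$(iii). Let $f=\|p\|^2+\ip P{GP}$, where $PP^T$ has values in $\cB$. Since $\|p\|^2\le f$ on $K$, the vector $p$ lies in $J$. So (G) holds, and $P$ is admissible by Lemma \ref{lem:GP}. By \eqref{split}, $\phi_u$ is the restriction to $\cM_u$ of $\|p\|^2+\|A^{1/2}P_1\|^2$. As $P_1$ lies in $J\cO_u$, this proves (L).

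(iii)$\Rightarrow$(ii). Take an admissible $P$, and an $\ell$ for which Lemma \ref{lem:bad} applies at every $u\in F$. It gives $\widehat P_u$ and $\hat p_u$. We pad the vectors $\hat p_u$ with zeros to a common length.

Express the entries of $\widehat P_u-P$ and $\hat p_u$ as combinations of $b$ with coefficients in $\cO_u$. By the Chinese remainder theorem, there are polynomials that agree with these coefficients modulo $\fm_u^{2\ell+1}\cO_u$ for all $u\in F$ at once. We obtain a polynomial matrix $P'$ and a polynomial vector $p$ such that $P'-P$ and $p$ lie in $J$, and
\[
P'\equiv\widehat P_u,\qquad p\equiv\hat p_u\pmod{\fm_u^{2\ell+1}J\cO_u}\qquad(u\in F).
\]
If $F=\emptyset$, take $P'=P$ and $p=0$.

The matrix $P'$ is admissible, so $r=f-\ip{P'}{GP'}-\|p\|^2$ lies in $J^2$. Put $\fa=I(F)^\ell J$. For $u\in F$, both $G\widehat P_u$ and $\hat p_u$ lie in $J\cO_u$, and $\fm_u^{2\ell+1}J^2\cO_u=\fm_u\fa^2\cO_u$. Therefore
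\[
r\equiv\theta^\ell\|b\|^2\pmod{\fm_u\fa^2\cO_u}\qquad(u\in F).
\]
In particular $r\in\fa^2\cO_u$ for $u\in F$. At every other maximal ideal of $\R[x]$, the ideals $\fa^2$ and $J^2$ have the same localization. So $r\in\fa^2$ by (F4).

Since $\theta^\ell\|b\|^2$ is the sum of the squares of a generating tuple of $\fa$, the polynomial $r$ is $\fa$-definite on $F$. This is hypothesis (a) of Proposition \ref{prop:glue} for $(P',p)$. Hypothesis (b) is Lemma \ref{lem:good} applied to $P'$. Hence $f\in\QM$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Take $F=Z$, so that $J_F=I(Z)$. Choose a polynomial matrix $P$ with $P(u)=\Lambda_u^{1/2}$ on $Z$. Since $Y=Z$ is nonsingular, Proposition \ref{prop:mult}(i) gives (G) with $W=PP^T$. The ideal $\fb$ is now the maximal ideal, and the germs in any SOS representation of $\phi_u$ vanish at $u$. So (L) says that $\phi_u$ is a sum of squares whenever $\nu(u)\ge3$. When $\nu(u)\le2$, it is one by Lemma \ref{lem:phi}.

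(ii) Take $F=\emptyset$, so that $J_F=I(Z)$ and (L) is vacuous. The last assertion follows from Lemma \ref{lem:GP} and Proposition \ref{prop:mult}(i).
\end{proof}

\subsection{Proof of Theorem \ref{nocq}}
Put $J=I(Z)$.

(i) Let $f=\sigma+\ip WG$, where $\sigma$ is SOS and $W=PP^T$ has values in $\cB$. Then $\sigma$ vanishes on $Z$, so $\sigma\in J^2$. By Lemma \ref{lem:GP}, $W(u)$ is a multiplier at each $u\in Z$. The polynomial $R_0=\sigma+\ip{GP}{G(u)^\dagger GP}$ is nonnegative on $\R^n$ and vanishes at $u$. Lemma \ref{lem:hess} then gives $q\ge0$ on $\cN$.

(ii) Write $W=PP^T$. Since $W(u)$ is a multiplier for all $u\in Z$, the matrix $GP$ lies in $J$. We apply Proposition \ref{prop:glue} with $F=\emptyset$ and $p=0$. Only (b) needs proof. Fix $u\in Z$ and let
\[
T=\{h:\nabla g(u)^Th=0\text{ for all }g\in J\}.
\]
For $h\in T$ we have $G_hP_0+G(u)P_h=0$, so $T\subseteq\cN$. Since $R_c\in J^2$, the space $T$ lies in the kernel of $\nabla^2R_c(u)$. By Lemma \ref{lem:hess} it lies in the kernel of $q|_{\cN}$. Therefore
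\begin{equation}\label{dims}
\dim T\le\nu(u,W(u))\le\dim_uZ .
\end{equation}

Choose a tuple $\xi$ of $n-\dim T$ elements of $J$ with independent gradients at $u$. Near $u$, the set $\{\xi=0\}$ is a connected analytic manifold of dimension $\dim T$ that contains $Z$. So equality holds throughout \eqref{dims}, and $Z$ has interior points in this manifold. By the identity theorem, every element of $J$ vanishes on the manifold. Thus $\xi$ generates $J\cO_u$.

Equality in \eqref{dims} also shows that $q$ is positive definite on $\cN\cap T^\perp$. So, on $T^\perp$, the Hessian of $R_0$ is positive at every nonzero $h$ with $\Pi G_hP_0=0$. By Lemma \ref{lem:hess} and compactness of the unit sphere, the Hessian of $R_c$ is positive definite on $T^\perp$ for large $c$. Write $R_c=\xi^T\Gamma\xi$. Its Hessian at $u$ is $2D^T\Gamma(u)D$, where the Jacobian $D$ of $\xi$ is bijective on $T^\perp$. Hence $\Gamma(u)\succ0$, which is (b). \qed

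\subsection{Proof of Theorem \ref{flat}}
We use the standard kernel arguments for moment matrices; see \cite{LLR,BM}. In both cases, Proposition \ref{prop:glue} gave $f-\epsilon\|a\|^2\in\QM$, where $a$ generates $\fa=I(F)^\ell J$. For large $k$, every minimizer $y$ of \eqref{mom} therefore has $\Ly(f)=0$ and $\Ly(a_i^2)=0$ for all $i$.

Let $p\in I(Z)$. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR} gives $p^{2j}=O(f)$ on $K$ for some $j$, so $p^j\in J$. Also $p\in I(F)$. Hence $p^{2^e}=\sum_ia_ig_i$ for some $e\ge1$ and polynomials $g_i$. For large $k$, the Cauchy--Schwarz inequality gives $\Ly(p^{2^e})=0$. Applying it repeatedly, we get
\[
0\le\Ly(p^2)^{2^{e-1}}\le\Ly(p^{2^e})=0 .
\]
Letting $p$ run through a basis of $I(Z)\cap\R[x]_t$ proves the inclusion. Equality holds for the moments of a suitable finitely supported probability measure on $Z$. These moments form a minimizer, so equality holds for every minimizer of maximal rank.

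If $Z$ is finite, every polynomial is congruent modulo $I(Z)$ to one of degree at most $|Z|-1$. By the inclusion, $\rank M_t[y]=\rank M_{|Z|-1}[y]$. This implies the last assertion. \qed

\section{Conclusions}\label{sec:con}
Under the Archimedean property, the NDC and the SCC, we have characterized finite convergence of the matrix Moment-SOS hierarchy without the SOSC. The characterization covers every problem with finitely many minimizers, every problem with quadratic growth, and every problem with nullity at most two. It involves a local obstruction, which appears only at nullity three or more, and a global obstruction, which appears only when there are infinitely many minimizers. We have not treated problems in which infinitely many minimizers both lack quadratic growth and have nullity at least three. The proofs give no bound on the exact relaxation order.

\begin{thebibliography}{99}

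\bibitem{BM} L. Baldi and B. Mourrain, \emph{Exact moment representation in polynomial optimization}, arXiv:2012.14652.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BR} J. Bochnak and J.-J. Risler, \emph{Le th\'eor\`eme des z\'eros pour les vari\'et\'es analytiques r\'eelles de dimension 2}, Ann. Sci. \'Ecole Norm. Sup. 8 (1975), 353--363.

\bibitem{BS} J. F. Bonnans and A. Shapiro, \emph{Perturbation Analysis of Optimization Problems}, Springer, 2000.

\bibitem{BSS} S. Burgdorf, C. Scheiderer and M. Schweighofer, \emph{Pure states, nonnegative polynomials and sums of squares}, Comment. Math. Helv. 87 (2012), 113--140. Numbering as in arXiv:0905.4161.

\bibitem{DL} S. Djura\v{s}inovi\'c and J. B. Lasserre, \emph{Finite convergence of the Moment-SOS hierarchy under hidden convexity}, arXiv:2603.00284.

\bibitem{For} A. Forsgren, \emph{Optimality conditions for nonconvex semidefinite programming}, Math. Program. 88 (2000), 105--128.

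\bibitem{HL} D. Henrion and J. B. Lasserre, \emph{Convergent relaxations of polynomial matrix inequalities and static output feedback}, IEEE Trans. Automat. Control 51 (2006), 192--202.

\bibitem{Hua} L. Huang, \emph{Quantitative bounds on the exact relaxation order of the Sum-of-Squares hierarchy}, arXiv:2612.20930.

\bibitem{HN} L. Huang and J. Nie, \emph{Finite convergence of the Moment-SOS hierarchy for polynomial matrix optimization}, arXiv:2403.17241.

\bibitem{Las} J. B. Lasserre, \emph{Global optimization with polynomials and the problem of moments}, SIAM J. Optim. 11 (2001), 796--817.

\bibitem{LLR} J. B. Lasserre, M. Laurent and P. Rostalski, \emph{Semidefinite characterization and computation of zero-dimensional real radical ideals}, Found. Comput. Math. 8 (2008), 607--647.

\bibitem{Mar} M. Marshall, \emph{Representations of non-negative polynomials having finitely many zeros}, Ann. Fac. Sci. Toulouse Math. 15 (2006), 599--609.

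\bibitem{Nie} J. Nie, \emph{Optimality conditions and finite convergence of Lasserre's hierarchy}, Math. Program. 146 (2014), 97--121.

\bibitem{RB} Q. Rebjock and N. Boumal, \emph{Fast convergence to non-isolated minima: four equivalent conditions for $C^2$ functions}, arXiv:2303.00096.

\bibitem{Ris} J.-J. Risler, \emph{Le th\'eor\`eme des z\'eros en g\'eom\'etries alg\'ebrique et analytique r\'eelles}, Bull. Soc. Math. France 104 (1976), 113--127.

\bibitem{Sch05} C. Scheiderer, \emph{Distinguished representations of non-negative polynomials}, J. Algebra 289 (2005), 558--573.

\bibitem{Sch06} C. Scheiderer, \emph{Sums of squares on real algebraic surfaces}, Manuscripta Math. 119 (2006), 395--410.

\bibitem{SH} C. W. Scherer and C. W. J. Hol, \emph{Matrix sum-of-squares relaxations for robust semi-definite programs}, Math. Program. 107 (2006), 189--211.

\bibitem{Schm} K. Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann. 289 (1991), 203--206.

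\bibitem{Schw} M. Schweighofer, \emph{Optimization of polynomials on compact semialgebraic sets}, SIAM J. Optim. 15 (2005), 805--825.

\end{thebibliography}
\end{document}
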